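\documentclass[a4paper,11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{algorithm,algorithmicx,algpseudocode}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Lemma,sibling=theorem]{lemma}
\declaretheorem[name=Corollary,sibling=theorem]{corollary}
\declaretheorem[name=Definition,sibling=theorem,style=definition]{definition}

\newcommand{\costalg}{Z^{ALG}}
\newcommand{\costopt}{Z^{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\advG}{\textsc{Greedy-Refresh}}
\newcommand{\advR}{\textsc{Random-Refresh}}
\newcommand{\algS}{\textsc{Tree-Start}}
\newcommand{\algR}{\textsc{Random-Sweep}}
\newcommand{\smart}{\textsc{SmartStart}}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

\title{Ratio 2 Is NP-Hard for Online TSP,\\ Even with Predicted Arrival Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

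\begin{document}
\maketitle

\begin{abstract}
The optimal deterministic competitive ratio of the online traveling salesman problem (OLTSP) is 2, but the known algorithms that attain it solve NP-hard subproblems exactly. We prove that this hardness cannot be avoided: a deterministic polynomial-time 2-competitive algorithm exists if and only if $\mathrm{P}=\mathrm{NP}$. More precisely, if $\rho^*$ is the approximation threshold of the metric TSP, then the best polynomial-time competitive ratio lies between $\rho^*+1/\rho^*$ and $\rho^*+1$. The lower bound holds even with perfect predictions of all arrival times, of the set of requested positions, and of the optimal cost. The upper bound needs no prediction.

For the uncapacitated online dial-a-ride problem, whose optimal deterministic ratio is also 2, the loss is large. Under the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm beats $5/2$, even with these predictions and any further prediction of logarithmic length. This bound is asymptotically tight on uniform stars.
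\end{abstract}

\section{Introduction}

A vehicle that serves requests as they arrive faces two obstacles. It does not know the future, and it cannot compute an optimal route even for the requests it already knows. Competitive analysis measures the first obstacle and approximation ratios measure the second. An algorithm that is actually run has to overcome both at once.

Learning-augmented algorithms~\cite{LV21} reduce the first obstacle by using a prediction of the input. They were brought to online routing by Hu, Wei, Li, Chung, and Liao~\cite{HWLCL22} and, independently, in~\cite{BLMMSS22,GLS22}; see also~\cite{BEGHLSX23}. Hu et al.\ made an observation that connects the two obstacles. A prediction of the last arrival time does not improve the optimal ratio of 2, and yet it allowed them to improve the best known \emph{polynomial-time} ratio from about $2.65$ to $2.5$. This raises two questions. Can a richer prediction of this kind bring a polynomial-time algorithm all the way down to 2? Is there a true gap between efficient and unrestricted online routing in the first place?

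The hardness of the offline problem does not answer these questions. The metric TSP has a $3/2$-approximation~\cite{Chr76}, so an online algorithm might hide its approximation error in the factor 2 that it loses anyway. In this study, we show that it cannot.

We write $\costalg$ and $\costopt$ for the completion times of the algorithm and of an optimal offline server, and $D$ for the largest distance from the origin to a requested position. For a randomized algorithm, the input is fixed in advance and the following definitions refer to $\E[\costalg]$.

\begin{definition}[Competitiveness]
An algorithm is $c$-competitive if $\costalg\le c\,\costopt$ on every input. It is asymptotically $c$-competitive if there is a constant $a\ge 0$ such that $\costalg\le c\,\costopt+aD$ on every input.
\end{definition}

\begin{definition}[Consistency]
An algorithm with a prediction is (asymptotically) $c$-consistent if the corresponding inequality holds whenever the prediction is correct.
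\end{definition}

Our lower bounds are on asymptotic consistency. They therefore also apply to robustness, i.e., the ratio under arbitrary predictions, and to algorithms without predictions.

\medskip
\noindent\textbf{The OLTSP.}
A unit-speed server must visit requests that arrive over time and return to the origin as early as possible. Ausiello et al.~\cite{AFLST01} proved that the optimal deterministic ratio is 2, and gave a 3-competitive polynomial-time algorithm. The \smart{} algorithm of Ascheuer, Krumke, and Rambau~\cite{AKR00}, run with Christofides' heuristic, has ratio $(7+\sqrt{13})/4\approx 2.65$. To our knowledge, no lower bound above 2 was known under any complexity assumption.

\medskip
\noindent\textbf{The OLDARP.}
In the online dial-a-ride problem, each request must be carried from a pickup position to a delivery position. As in~\cite{HWLCL22}, the capacity of the server is unlimited. Without a bound on the running time, the optimal deterministic ratio is again 2~\cite{AKR00}.

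\medskip
\noindent\textbf{The OLTSP with Predictions.}
Hu et al.\ predict either the whole request sequence or only the last arrival time. We work with an intermediate model, which makes lower bounds stronger than in the second of these. The \emph{profile} of an input consists of all arrival times, the set of requested positions, and $\costopt$. It does not say which position is requested at which time.

\medskip
\noindent\textbf{Our Contributions.}
The main contribution is a reduction that turns an online routing algorithm into an offline algorithm with a much smaller ratio. For deterministic algorithms and the OLTSP, we obtain the following.
\begin{itemize}
\item[1.] If $\rho>1$ and $c<\rho+1/\rho$, then a $c$-consistent polynomial-time algorithm with a profile prediction yields a $\rho$-approximation for the metric TSP (Theorem~\ref{thm:main}). For example, any ratio below $25/12$ would yield a $4/3$-approximation.
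\item[2.] Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm has a ratio below $2+1/12210$, with or without a profile prediction (Corollary~\ref{cor:np}).
\item[3.] Conversely, a small change to \smart{} turns a $\rho$-approximation into a $(1+\rho)$-competitive algorithm (Theorem~\ref{thm:upper}). So the ratio $2.5$ of~\cite{HWLCL22} needs no prediction. Moreover, ratios arbitrarily close to 2 are attainable in polynomial time if and only if the offline problem has an approximation scheme.
\end{itemize}
By item 3, a large margin in item 2 would require an equally large hardness margin for the metric TSP. For the OLDARP we do obtain a large margin. Assume the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then the following holds for randomized polynomial-time algorithms (Theorem~\ref{thm:darp}).
\begin{itemize}
\item[1.] No ratio below $5/2$ is attainable, even with the profile and any additional prediction of logarithmic length. On uniform stars, $5/2$ is the exact asymptotic threshold, and it is approached without predictions.
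\item[2.] Even a perfect prediction of the whole sequence does not give a ratio below 2. This is also tight on uniform stars.
\end{itemize}

\section{Preliminaries}\label{sec:pre}

We define the problems and the prediction models, and then describe the construction that our two reductions share.

\subsection{The OLTSP and the OLDARP}

The metric space is a finite connected graph with positive rational edge lengths, given in advance. Its edges are continuous segments, and the origin $o$ is a vertex. A request $x_i=(t_i,a_i,b_i)$ has a rational arrival time $t_i\ge0$ and two vertices $a_i,b_i$. It becomes known at time $t_i$. It is served once the server has visited $a_i$ at or after time $t_i$, and $b_i$ at the same or a later time. The OLTSP is the case in which $a_i=b_i$ for all $i$. A \emph{request at $v$} is one with $a_i=b_i=v$.

The server starts at $o$ at time 0 and has speed at most 1. Its completion time is the first time at which it is at $o$ and all $n$ requests of the input have been served. The last arrival time is $t_n$, so $t_n\le\costopt$. A \emph{uniform star} is a star with center $o$ and equal edge lengths.

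\medskip
\noindent\textbf{Polynomial Time.}
At time 0 and at each arrival time, an online algorithm outputs a plan, which is a finite list of moves and waits with rational data. The server follows the plan until the next arrival, and stays in place if the plan runs out. The algorithm runs in polynomial time if its total computation is polynomial in the encoding length of the graph, the prediction, and the requests. Randomized algorithms may draw uniform random integers. Our reductions sometimes supply a wrong prediction. They discard every run that exceeds the time bound or does not produce a valid complete route.

\medskip
\noindent\textbf{The Offline Problem.}
An offline instance $I=(G,r,R)$ consists of a graph $G$, a root $r$, and a set $R$ of requests without arrival times. A \emph{tour} is a closed walk from $r$ that serves $R$, and $Z(I)$ is the minimum length of a tour. For the OLTSP, the offline problem is the metric TSP.

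Let $D_I$ be the largest distance from $r$ to a requested position. We assume $D_I>0$, as otherwise $Z(I)=0$. Since $2D_I\le Z(I)\le 4|R|D_I$, for any $\varepsilon>0$ one of the \emph{guesses} $B=2D_I(1+h\varepsilon)$, $h=0,\dots,\lceil 2|R|/\varepsilon\rceil$, satisfies
\begin{equation}\label{eq:guess}
Z(I)\le B\le(1+\varepsilon)Z(I).
\end{equation}

We use two hardness results. For a digraph $Q$, let $\alpha(Q)$ be the largest size of a vertex set that induces an acyclic subgraph.

\begin{theorem}[\cite{NRT25}]\label{thm:nrt}
For every $\rho<111/110$, it is NP-hard to approximate the metric TSP within the factor $\rho$.
\end{theorem}

\begin{theorem}[\cite{Sve13}, from Theorem 1.1]\label{thm:sve}
Assume the Unique Games Conjecture. For every $\varepsilon\in(0,1/2)$, given a digraph $Q$ on $m$ vertices, it is NP-hard to distinguish $\alpha(Q)\ge(1-\varepsilon)m$ from $\alpha(Q)\le\varepsilon m$.
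\end{theorem}

A proof of the Unique Games Conjecture~\cite{Kho02} was recently announced~\cite{OAI26}. We keep it as an explicit hypothesis, and we use it only for the OLDARP.

\subsection{Prediction Models}

A \emph{profile prediction} gives the list $t_1,\dots,t_n$, the set of pairs $(a_i,b_i)$ without multiplicities, and the value $\costopt$. In particular it gives $n$ and $t_n$. A \emph{short prediction} is a string of $O(\log S)$ bits, where $S$ is the encoding length of the input; the correct string may be an arbitrary function of the input. A \emph{sequence prediction} gives the whole input. All predictions are available at time 0.

The profile differs from the known-locations model of Bampis et al.~\cite{BEHX22}. There the positions are known with their multiplicities, and ratio $3/2$ is attainable with unrestricted computation.

Computational lower bounds for online algorithms are known elsewhere, notably for online set cover~\cite{Kor04} and online submodular welfare~\cite{KPV13}. We share with those works the idea of placing copies of a hard offline instance inside an online adversary. The difficulty specific to routing is that every copy must appear early enough for the optimal server, which gives the online server time to work on it in advance.

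\subsection{The Flower}

Let $I=(G,r,R)$ be an offline instance, $N$ a positive integer, and $s\ge0$. The \emph{flower} $F(I,N,s)$ consists of disjoint copies $G_1,\dots,G_N$ of $G$ and an origin $o$. The root $r_j$ of $G_j$ is joined to $o$ by a \emph{stem} of length $s/2$. If $s=0$, all roots are identified with $o$. To \emph{refresh} copy $j$ means to release a new copy of $R$ in $G_j$.

Our inputs refresh every copy at time 0, and consist only of refreshes and requests at $o$. Let $\ell_j$ be the last time at which copy $j$ is refreshed. For a complete run of an online algorithm, let $\ell_j^-$ be the last time in $[0,\ell_j]$ at which the server is at $o$. Let $W_j$ be the time that the server spends in $G_j\setminus\{r_j\}$ during $[\ell_j^-,\costalg]$.

\begin{restatable}{lemma}{lemopt}\label{lem:opt}
Suppose that $s+Z(I)\le1$ and that, for some $\Delta\ge0$ and every $h$, the $h$-th smallest of $\ell_1,\dots,\ell_N$ is at most $h-1+\Delta$. If the last request at $o$ arrives at time $N+\Delta$, then $\costopt=N+\Delta$ and $D\le1/2$.
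\end{restatable}

\begin{restatable}{lemma}{lemextract}\label{lem:extract}
From a complete run one can compute in polynomial time, for each $j$, a tour of $I$ of length at most $W_j$.
\end{restatable}

Thus a reduction only has to show that a server which finishes early has a small $W_j$ for some $j$.

\section{Predict the Profile}\label{sec:main}

In this section we prove the lower bound for deterministic algorithms. The argument applies to both the OLTSP and the OLDARP.

\subsection{The Adversary}\label{sec:adv}

The classical lower bound of 2 releases requests again behind the server~\cite{AFLST01,Lip03}. On a star with $N$ edges of length $1/2$, it works as follows. Request every leaf at time 0. At each time $i=1,\dots,N$, request again the leaf that the server visited during $[i-1,i)$, if any; there is at most one. The server must then visit all $N$ leaves at or after time $N$, so $\costalg\ge 2N-1/2$. Visiting the leaves in the order of their last requests gives $\costopt\le N+1$.

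We replace each leaf by a copy of a hard instance, which the optimal server handles in one unit of time. The adversary can still afford one refresh per unit of time. However, the online server can now make short partial visits. It then touches copies faster than they can be refreshed, and some of its progress becomes permanent.

The stems control this effect. A visit of duration $\tau<1$ makes progress at most $\tau-s$, and the adversary has time to undo a fraction $\tau$ of such visits. This suggests a permanent gain per unit of time of at most
\[
\frac{(\tau-s)(1-\tau)}{\tau}\le(1-\sqrt s)^2 .
\]
On the other hand, a server that cannot beat the ratio $\rho$ on the hard instance loses $(\rho-1)(1-s)$ per copy. The gain is quadratic in $1-s$ and the loss is linear, so the loss dominates for long stems. The best choice is $s=1/\rho^2$.

We now make this precise. Fix a rational $\rho>1$ and set
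\begin{equation}\label{eq:par}
s=\frac1{\rho^2},\qquad H=\rho(1-s),\qquad K=s+H,\qquad g=\Bigl(1-\frac1\rho\Bigr)^2 .
\end{equation}
Then $1\le K\le\rho$ and $1+K-g=\rho+1/\rho$.

An \emph{excursion into copy $j$} is a time interval such that the server is at $o$ at both ends, is not at $o$ in between, and reaches $r_j$. An excursion of duration $\tau$ has $\tau\ge s$ and spends at most $\tau-s$ time in $G_j\setminus\{r_j\}$.

The adversary keeps a counter $y_j$ of the work done in copy $j$ since its last refresh. The \emph{credit} of the copy is
\[
\sigma_j=\begin{cases}y_j&\text{if }y_j<H,\\ K&\text{if }y_j\ge H.\end{cases}
\]
The jump at $H$ reflects that a finished copy also saves the server a trip along the stem. The adversary always refreshes a copy of maximum credit. This is the greedy rule familiar from cup games~\cite{DS87}, although we need to bound the total credit rather than the maximum.

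\begin{algorithm}[ht]
\caption{The adversary \advG}
\begin{algorithmic}[1]
\Require The flower $F(I,N,s)$ and a deterministic online algorithm.
\State At time 0, refresh every copy and set $y_j\leftarrow0$ for all $j$;
\For{$i=1,\dots,N$}
  \State Run the online algorithm until time $i$;
  \For{each excursion that ends in $(i-1,i]$, say into copy $j$ and of duration $\tau$}
    \State $y_j\leftarrow y_j+\tau-s$;
  \EndFor
  \State At time $i$, refresh a copy $j$ of maximum credit and set $y_j\leftarrow0$;
\EndFor
\State At time $N+1$, release a request at $o$.
\end{algorithmic}
\end{algorithm}

The adversary never needs a good tour of $I$, so it can be simulated in polynomial time. Its arrival times and its set of positions do not depend on the server.

The analysis has three steps. First, we bound the effect of one excursion on a credit truncated at an arbitrary level $\lambda$.

\begin{restatable}{lemma}{lemone}\label{lem:one}
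Suppose that an excursion of duration $\tau$ changes the credit of a copy from $\sigma$ to $\sigma'$. For every $\lambda\in[0,K]$,
\[
\min\{\sigma',\lambda\}-\min\{\sigma,\lambda\}\le(\lambda+g)\min\{\tau,1\}.
\]
\end{restatable}

Next, we choose $\lambda$ to be the smallest credit that any of the remaining refreshes removes. Each refresh then cancels the term $\lambda$ for one unit of time, and only the term $g$ accumulates.

\begin{restatable}{lemma}{lemcredit}\label{lem:credit}
Just after the refresh at time $N$, the sum of all credits is at most $gN+K$.
\end{restatable}

Finally, a server that finds no short tour of $I$ must still spend $K-\sigma_j$ time on copy $j$.

\begin{restatable}{lemma}{lemcost}\label{lem:cost}
If a complete run against \advG{} has $W_j\ge H$ for every $j$, then $\costalg\ge(\rho+1/\rho)N-2\rho$.
\end{restatable}

\subsection{The Lower Bound}

Combining Lemmas~\ref{lem:opt}, \ref{lem:extract}, and~\ref{lem:cost} gives the main result.

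\begin{restatable}{theorem}{thmmain}\label{thm:main}
Consider the OLTSP or the OLDARP. Suppose that a deterministic polynomial-time algorithm with a profile prediction is asymptotically $c$-consistent. Then, for every $\rho>1$ with $\rho+1/\rho>c$, the offline problem has a deterministic polynomial-time $\rho$-approximation. If $c\le2$, it has a fully polynomial-time approximation scheme. The online algorithm is only run on flowers of scaled copies of the offline instance.
\end{restatable}

\begin{restatable}{corollary}{cornp}\label{cor:np}
Let $c<2+1/12210$. Unless $\mathrm{P}=\mathrm{NP}$, no deterministic polynomial-time algorithm for the OLTSP is asymptotically $c$-competitive, or even asymptotically $c$-consistent with a profile prediction.
\end{restatable}

\section{Route without Predictions}\label{sec:upper}

We now prove a converse of Theorem~\ref{thm:main}. The algorithm \algS{} uses the waiting rule of \smart~\cite{AKR00}: it starts a tour only when the tour is short compared with the current time. The one change is that it also considers the tour obtained by doubling a minimum spanning tree. The requests that arrive after a time $t'$ lie on a path to $o$ of length $\costopt-t'$. Doubling a tree serves them in time $2(\costopt-t')$, with no loss of the factor $\rho$.

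\begin{algorithm}[ht]
\caption{\algS}
\begin{algorithmic}[1]
\Require The current time $t$, the set $U_t$ of released unserved requests, and a $\rho$-approximation for the metric TSP.
\While{the server is at $o$, is not on a tour, and $U_t\ne\emptyset$}
  \State Compute a $\rho$-approximate tour of $U_t\cup\{o\}$;
  \State Compute a second tour by doubling a minimum spanning tree of $U_t\cup\{o\}$ in the shortest-path metric;
  \State Let $T$ be the shorter of the two tours;
  \State Wait until time $\max\{t,|T|/\rho\}$; if a request arrives by then, return to line 1;
  \State Follow $T$ to its end, ignoring new requests.
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{restatable}{theorem}{thmupper}\label{thm:upper}
Given a polynomial-time $\rho$-approximation for the metric TSP with rational $\rho\ge1$, \algS{} is a $(1+\rho)$-competitive polynomial-time algorithm for the OLTSP.
\end{restatable}

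With Christofides' heuristic, the ratio is $2.5$ on every input. This equals the guarantee that the polynomial-time algorithms of~\cite{HWLCL22} have under perfect predictions.

Let $\rho^*$ be the infimum of the ratios of deterministic polynomial-time algorithms for the metric TSP. Let $c^*$ be the corresponding infimum of competitive ratios for the OLTSP.

\begin{restatable}{corollary}{corsandwich}\label{cor:sandwich}
The following statements hold for deterministic algorithms for the OLTSP.
\begin{itemize}
\item[1.] $\rho^*+1/\rho^*\le c^*\le\rho^*+1$.
\item[2.] A 2-competitive polynomial-time algorithm exists if and only if $\mathrm{P}=\mathrm{NP}$.
\item[3.] On planar graphs, ratio $2+\varepsilon$ is attainable in polynomial time for every fixed $\varepsilon>0$, but ratio 2 is not, unless $\mathrm{P}=\mathrm{NP}$.
\end{itemize}
\end{restatable}

\section{Extension to the Dial-a-Ride Problem}\label{sec:darp}

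For the OLDARP, we obtain a larger bound and extend it to randomized algorithms and arbitrary short predictions. We then match it on uniform stars.

\subsection{The Lower Bound}

On a uniform star, a tour must visit twice the leaves of a feedback vertex set of the request digraph. The same correspondence is known for common supersequences of two-letter strings~\cite{Tim89}. Together with Theorem~\ref{thm:sve}, it gives the following.

\begin{restatable}{lemma}{lemfvs}\label{lem:fvs}
Assume the Unique Games Conjecture. For every $\varepsilon\in(0,1/2)$, given an offline dial-a-ride instance $I$ on a uniform star with $m$ edges of length $1/2$, it is NP-hard to distinguish $Z(I)\le(1+\varepsilon)m$ from $Z(I)\ge(2-\varepsilon)m$.
\end{restatable}

Against a randomized algorithm, the adversary cannot watch the server. It uses a flower without stems and refreshes copies at random. The probabilities are chosen so that work done at time $t$ survives with probability about $t/N$, whatever the server has seen. Hence about half of the work done before time $N$ is lost.

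\begin{algorithm}[ht]
\caption{The adversary \advR}
\begin{algorithmic}[1]
\Require The flower $F(I,N,0)$ and an integer $k\ge 2$ that divides $N$; let $L=N/k$.
\State At time 0, refresh every copy;
\For{$i=1,\dots,k-1$ and $j=1,\dots,N$, independently}
  \State With probability $1/(i+1)$, refresh copy $j$ at time $iL$;
  \State Otherwise, release $|R|$ requests at $o$ at time $iL$; \Comment{Keep the profile fixed}
\EndFor
\State At time $N+L$, release a request at $o$.
\end{algorithmic}
\end{algorithm}

\begin{restatable}{theorem}{thmrandom}\label{thm:random}
Consider the OLTSP or the OLDARP. Suppose that a randomized polynomial-time algorithm with a profile prediction and a short prediction is asymptotically $c$-consistent. Then, for every $\rho>1$ with $\rho+1/2>c$, a randomized polynomial-time algorithm finds a $\rho$-approximate offline tour with probability at least $2/3$. The online algorithm is only run on flowers with $s=0$ of scaled copies of the offline instance.
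\end{restatable}

\subsection{The Algorithm}

Consider a uniform star with $q$ leaves, scaled so that each edge has length $1/2$. The algorithm \algR{} visits one leaf per round $[i,i+1]$ and gives pickups priority over deliveries.

It orders the pickups by combining two standard scheduling devices, random offsets and the earliest-deadline rule. Each leaf has a random position on a circle of length 1. A pointer $\theta$ moves around the circle and passes one known leaf per round in expectation. The \emph{key} of a leaf with a waiting pickup is the pointer value at which that leaf is next passed. As a result, at most about half of the leaves still have a waiting pickup at time $\costopt$, although the algorithm does not know this time.

\begin{algorithm}[ht]
\caption{\algR}
\begin{algorithmic}[1]
\Require A star with center $o$ and $q$ edges of length $1/2$.
\State For each leaf $v$, draw $\varphi_v$ independently and uniformly from $\{0,1/q!,\dots,1-1/q!\}$; set $\theta_0\leftarrow0$;
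\For{$i=0,1,2,\dots$} \Comment{The server is at $o$ at time $i$}
  \State Register the requests that arrived in $(i-1,i]$, and collect those with pickup at $o$;
  \State Let $m_i$ be the number of leaves that occur in any request registered so far;
  \State $\theta_{i+1}\leftarrow\theta_i+1/\max\{1,m_i\}$;
  \State To each leaf $v$ that has a newly registered pickup and no key, give the key $\min\{z\in\varphi_v+\mathbb Z: z\ge\theta_i\}$;
  \If{some leaf has a key}
    \State Visit a leaf of smallest key, collect its registered requests, delete its key, and return;
  \ElsIf{some collected request must be delivered to a leaf}
    \State Visit such a leaf, make all deliveries there, and return;
  \Else
    \State Wait until time $i+1$.
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{restatable}{lemma}{lemsweep}\label{lem:sweep}
\algR{} runs in polynomial time and satisfies
\[
\E[\costalg]\le\tfrac52\costopt+\tfrac52+\sqrt{\tfrac12\costopt\ln(\costopt+2)} .
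\]
\end{restatable}

\begin{restatable}{theorem}{thmdarp}\label{thm:darp}
Assume the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Consider randomized polynomial-time algorithms for the OLDARP on uniform stars.
\begin{itemize}
\item[1.] The infimum of the asymptotic competitive ratios is $5/2$. With a profile prediction and a short prediction, the infimum of the asymptotic consistencies is also $5/2$.
\item[2.] With a sequence prediction, the best consistency is 2, both in the strict and in the asymptotic sense.
\end{itemize}
\end{restatable}

The lower bounds hold a fortiori on general graphs. Hu et al.~\cite{HWLCL22} obtain consistency 2 for the OLDARP from the last arrival time, and consistency 1 from a sequence prediction. Under the hypotheses of Theorem~\ref{thm:darp}, neither guarantee can be achieved in polynomial time, and neither can the ratio 2 of \smart.

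\section{Conclusion}

We have shown that lack of information and lack of computation compound in online routing. Unless $\mathrm{P}=\mathrm{NP}$, the optimal deterministic ratio for the OLTSP is out of reach in polynomial time, and predicting when the requests arrive does not change this. For the OLDARP on uniform stars, we determined the asymptotic threshold for randomized algorithms under standard hypotheses.

Several questions remain open. We have not located $c^*$ within the interval $[\rho^*+1/\rho^*,\rho^*+1]$, and we do not know whether a profile prediction lowers it at all. Our bound above 2 for the OLTSP concerns deterministic algorithms; Theorem~\ref{thm:random} does not give such a bound for randomized ones. It would also be interesting to determine the polynomial-time threshold of the OLDARP in general metrics.

\begin{thebibliography}{99}

\bibitem{AKR00} N.~Ascheuer, S.~O. Krumke, and J.~Rambau. Online dial-a-ride problems: Minimizing the completion time. In \emph{STACS}, 2000.

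\bibitem{AFLST01} G.~Ausiello, E.~Feuerstein, S.~Leonardi, L.~Stougie, and M.~Talamo. Algorithms for the on-line travelling salesman. \emph{Algorithmica}, 29(4):560--581, 2001.

\bibitem{BEGHLSX23} E.~Bampis, B.~Escoffier, T.~Gouleakis, N.~Hahn, K.~Lakis, G.~Shahkarami, and M.~Xefteris. Learning-augmented online TSP on rings, trees, flowers and (almost) everywhere else. arXiv:2305.02169, 2023.

\bibitem{BEHX22} E.~Bampis, B.~Escoffier, N.~Hahn, and M.~Xefteris. Online TSP with known locations. arXiv:2210.14722, 2022.

\bibitem{BLMMSS22} G.~Bernardini, A.~Lindermayr, A.~Marchetti-Spaccamela, N.~Megow, L.~Stougie, and M.~Sweering. A universal error measure for input predictions applied to online graph problems. arXiv:2205.12850, 2022.

\bibitem{Chr76} N.~Christofides. Worst-case analysis of a new heuristic for the travelling salesman problem. Technical report, Carnegie Mellon University, 1976.

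\bibitem{DS87} P.~F. Dietz and D.~D. Sleator. Two algorithms for maintaining order in a list. In \emph{STOC}, 1987.

\bibitem{GJT76} M.~R. Garey, D.~S. Johnson, and R.~E. Tarjan. The planar Hamiltonian circuit problem is NP-complete. \emph{SIAM Journal on Computing}, 5(4):704--714, 1976.

\bibitem{GLS22} T.~Gouleakis, K.~Lakis, and G.~Shahkarami. Learning-augmented algorithms for online TSP on the line. arXiv:2206.00655, 2022.

\bibitem{Hoe63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{HWLCL22} H.-Y. Hu, H.-T. Wei, M.-H. Li, K.-M. Chung, and C.-S. Liao. Online TSP with predictions. arXiv:2206.15364, 2022.

\bibitem{KPV13} M.~Kapralov, I.~Post, and J.~Vondr\'ak. Online submodular welfare maximization: Greedy is optimal. In \emph{SODA}, 2013.

\bibitem{Kho02} S.~Khot. On the power of unique 2-prover 1-round games. In \emph{STOC}, 2002.

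\bibitem{Kle06} P.~N. Klein. A subset spanner for planar graphs, with application to subset TSP. In \emph{STOC}, 2006.

\bibitem{Kor04} S.~Korman. On the use of randomization in the online set cover problem. Master's thesis, Weizmann Institute of Science, 2004.

\bibitem{Lip03} M.~Lipmann. \emph{On-line Routing}. PhD thesis, Technische Universiteit Eindhoven, 2003.

\bibitem{LV21} T.~Lykouris and S.~Vassilvitskii. Competitive caching with machine learned advice. \emph{Journal of the ACM}, 68(4), 2021.

\bibitem{NRT25} A.~Nagda, P.~Raghavan, and A.~Thakurta. Reinforced generation of combinatorial structures: Hardness of approximation. arXiv:2509.18057, 2025.

\bibitem{OAI26} OpenAI. The Unique Games theorem. Preprint, github.com/openai/math, September 2026.

\bibitem{Sve13} O.~Svensson. Hardness of vertex deletion and project scheduling. \emph{Theory of Computing}, 9, 2013. arXiv:1206.3408.

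\bibitem{Tim89} V.~G. Timkovskii. Complexity of common subsequence and supersequence problems and related problems. \emph{Cybernetics}, 25:565--580, 1989.

\end{thebibliography}

\appendix

\section{Missing Proofs in Section~\ref{sec:pre}}

\lemopt*
\begin{proof}
Order the copies by $\ell_j$. During $[h-1+\Delta,h+\Delta]$, go from $o$ to the $h$-th copy, follow an optimal tour of $I$, and return. This takes at most one unit of time, and all requests in that copy have already arrived. The server is at $o$ at time $N+\Delta$, so it also serves all requests at $o$. No server finishes before the last arrival, and hence $\costopt=N+\Delta$. Every requested position lies on a closed walk through $o$ of length at most 1, so $D\le1/2$.
\end{proof}

\lemextract*
\begin{proof}
Take the trajectory during $[\ell_j^-,\costalg]$, and replace every position outside $G_j$ by $r_j$. The server is at $o$ at both ends of the interval, and it can enter or leave $G_j\setminus\{r_j\}$ only through $r_j$. We therefore obtain a closed curve in $G_j$ that starts at $r_j$ and has length at most $W_j$.

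The requests released in $G_j$ at time $\ell_j$ are served during this interval, so the curve serves $R$. Delete all pieces that enter an edge and return to the same endpoint without reaching the other one. The result is a closed walk that visits the same vertices in the same order and is no longer than the curve. It can be read off the plans of the algorithm.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:main}}

\lemone*
\begin{proof}
Let $\delta$ denote the left-hand side. Then $0\le\delta\le\lambda$, which proves the claim for $\tau\ge1$. For $\tau<1$, we distinguish three cases.
\begin{itemize}
\item[1.] The counter was already at least $H$. Then $\sigma=\sigma'=K$ and $\delta=0$.
\item[2.] The counter stays below $H$. Then $\delta\le\sigma'-\sigma=\tau-s$. Using $\delta\le\lambda$ and~\eqref{eq:par},
\[
\delta-\lambda\tau\le\delta(1-\tau)\le(\tau-s)(1-\tau)=g\tau-\Bigl(\tau-\frac1\rho\Bigr)^2\le g\tau .
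\]
\item[3.] The counter goes from below $H$ to at least $H$. Then $\sigma\ge H-(\tau-s)=K-\tau$ and $\sigma'=K\ge\lambda$. Hence $\delta\le\max\{0,\lambda-K+\tau\}$. Since $\lambda\le K$ and $K\ge1$,
\[
\lambda\tau-(\lambda-K+\tau)=K-\tau-\lambda(1-\tau)\ge K-\tau-K(1-\tau)=(K-1)\tau\ge0 .
\]
Thus $\delta\le\lambda\tau$.\qedhere
\end{itemize}
\end{proof}

\lemcredit*
\begin{proof}
For $i=1,\dots,N$, let $\mu_i$ be the credit removed by the refresh at time $i$, and let $\sigma_j(i)$ be the credit of copy $j$ just after that refresh. Set $\sigma_j(0)=0$. By the greedy rule, $\sigma_j(i)\le\mu_i$ for all $j$. Define
\[
\lambda_i=\min_{i\le h\le N}\mu_h,\qquad \Phi_i=\sum_{j=1}^N\min\{\sigma_j(i),\lambda_i\},\qquad \lambda_0=\Phi_0=0 .
\]
Then $0\le\lambda_1\le\dots\le\lambda_N\le K$. Since $\lambda_N=\mu_N$, the sum that we want to bound is $\Phi_N$.

We first check that raising the truncation level costs nothing:
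\begin{equation}\label{eq:raise}
\sum_{j=1}^N\min\{\sigma_j(i-1),\lambda_i\}=\Phi_{i-1}\qquad(1\le i\le N).
\end{equation}
This is clear if $i=1$ or $\lambda_{i-1}=\lambda_i$. Otherwise $\lambda_{i-1}=\mu_{i-1}$. Then no credit $\sigma_j(i-1)$ exceeds $\lambda_{i-1}$, and neither truncation has any effect.

Let $d_i$ be the sum of $\min\{\tau,1\}$ over the excursions that end in $(i-1,i]$. By Lemma~\ref{lem:one}, these excursions increase the sum of the credits truncated at $\lambda_i$ by at most $(\lambda_i+g)d_i$. The refresh at time $i$ decreases this sum by exactly $\lambda_i$, because $\mu_i\ge\lambda_i$. With~\eqref{eq:raise}, we get $\Phi_i\le\Phi_{i-1}+(\lambda_i+g)d_i-\lambda_i$, and therefore
\[
\Phi_N\le g\sum_{i=1}^Nd_i+\sum_{i=1}^N\lambda_i(d_i-1).
\]

Excursions do not overlap, so $\sum_i d_i\le N$. Among the excursions that end in $(h-1,N]$, at most one starts before time $h-1$, and it contributes at most 1. The others contribute at most $N-h+1$ in total. Hence $\sum_{i=h}^N(d_i-1)\le1$ for every $h$. Summation by parts gives
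\[
\sum_{i=1}^N\lambda_i(d_i-1)=\sum_{h=1}^N(\lambda_h-\lambda_{h-1})\sum_{i=h}^N(d_i-1)\le\lambda_N\le K .\qedhere
\]
\end{proof}

\lemcost*
\begin{proof}
Let $y_j$ and $\sigma_j$ be the values just after the refresh at time $N$. Thus $y_j$ is the sum of $\tau-s$ over the excursions into copy $j$ that end in $(\ell_j,N]$. Call an excursion \emph{late} if it ends in $(N,\costalg]$.

All the time counted by $W_j$ belongs to excursions into copy $j$ that lie in $[\ell_j^-,\costalg]$. Each of them ends strictly after $\ell_j$, by the choice of $\ell_j^-$. Therefore
\[
y_j+\sum_{\text{late excursions into }j}(\tau-s)\ \ge\ W_j\ \ge\ H .
\]
If $y_j<H$, there is at least one late excursion into copy $j$, and the total duration of these excursions is at least $s+H-y_j=K-\sigma_j$. If $y_j\ge H$, the same bound holds because $K-\sigma_j=0$.

At most one late excursion starts before time $N$. We omit its copy from the sum, which loses at most $K$. By Lemma~\ref{lem:credit},
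\[
\costalg\ge N+\sum_{j=1}^N(K-\sigma_j)-K\ge(1+K-g)N-2K .
\]
The claim follows from $1+K-g=\rho+1/\rho$ and $K\le\rho$.
\end{proof}

\thmmain*
\begin{proof}
Let $a$ be the additive constant of the online algorithm. Choose rationals $\rho'>1$ and $\varepsilon>0$ with $\rho'+1/\rho'>c$ and $(1+\varepsilon)\rho'\le\rho$. Define $s$ and $H$ by~\eqref{eq:par} with $\rho'$ in place of $\rho$. Choose an integer $N$ with
\begin{equation}\label{eq:N}
(\rho'+1/\rho'-c)\,N>c+a+2\rho' .
\end{equation}

Given an offline instance $I$, do the following for each guess $B$. Multiply all lengths by $(1-s)/B$, and call the resulting instance $I_B$. Simulate the online algorithm against \advG{} on $F(I_B,N,s)$, with this profile prediction:
\begin{itemize}
\item $N|R|$ arrivals at time 0, $|R|$ arrivals at each of the times $1,\dots,N$, and one arrival at time $N+1$;
\item the positions of all copies of $R$, together with $o$;
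\item the optimal cost $N+1$.
\end{itemize}
From every complete run, extract the $N$ tours of Lemma~\ref{lem:extract}. Output the shortest tour found, measured in the original lengths. All of this takes polynomial time.

Consider a guess that satisfies~\eqref{eq:guess}, so that $s+Z(I_B)\le1$. The positive values among $\ell_1,\dots,\ell_N$ are distinct integers that are at most $N$. Hence the $h$-th smallest of $\ell_1,\dots,\ell_N$ is at most $h$. By Lemma~\ref{lem:opt} with $\Delta=1$, the profile is correct, whichever copies the adversary refreshes. So the run is complete, and consistency and~\eqref{eq:N} give
\[
\costalg\le c(N+1)+a<(\rho'+1/\rho')N-2\rho' .
\]
By Lemma~\ref{lem:cost}, some copy has $W_j<H=\rho'(1-s)$. In the original lengths, its tour is shorter than $\rho'B\le(1+\varepsilon)\rho'Z(I)\le\rho Z(I)$.

If $c\le2$, take any rational $\varepsilon\in(0,1)$ and $\rho'=1+\varepsilon$. Then $\rho'+1/\rho'-c\ge\varepsilon^2/2$, so $N=O(1/\varepsilon^2)$ suffices. The procedure has ratio $(1+\varepsilon)^2$, and its running time is polynomial in the size of $I$ and $1/\varepsilon$.
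\end{proof}

\cornp*
\begin{proof}
We have $111/110+110/111=2+1/12210$. So some $\rho\in(1,111/110)$ satisfies $\rho+1/\rho>c$. Apply Theorems~\ref{thm:main} and~\ref{thm:nrt}.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:upper}}

\thmupper*
\begin{proof}
The algorithm computes $O(n)$ tours, so it runs in polynomial time. Every tour $T$ that it selects has $|T|\le\rho\costopt$. The completion time is at most the maximum of $t_n$ and the end of the last tour. It thus suffices to bound the end of the last tour. Let $t$ be its starting time.
\begin{itemize}
\item[1.] $t\le\costopt$. Then the tour ends by time $(1+\rho)\costopt$.
\item[2.] $t>\costopt$. A period of waiting at $o$ ends at an arrival time or at a time $|T|/\rho$, and both are at most $\costopt$. So the last tour starts at the moment when the previous tour ends. Let $t'$ be the starting time of that previous tour. Its length is at most $\rho t'$, so $t\le(1+\rho)t'$.

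The requests of the last tour arrived after time $t'$. Hence $t'\le\costopt$, and the optimal server visits all of them and $o$ during $[t',\costopt]$. Their minimum spanning tree, including $o$, therefore has length at most $\costopt-t'$. The last tour ends by time
\[
(1+\rho)t'+2(\costopt-t')\le(1+\rho)\costopt .\qedhere
\]
\end{itemize}
\end{proof}

\corsandwich*
\begin{proof}
1. The upper bound follows from Theorem~\ref{thm:upper}. If $\rho^*=1$, the lower bound is the classical one recalled in Section~\ref{sec:adv}. If $\rho^*>1$ and $c^*<\rho^*+1/\rho^*$, then some $\rho\in(1,\rho^*)$ has $\rho+1/\rho>c^*$. Theorem~\ref{thm:main} gives a $\rho$-approximation, which contradicts the definition of $\rho^*$.

2. One direction is Corollary~\ref{cor:np}. For the other, apply Theorem~\ref{thm:upper} with $\rho=1$.

3. The TSP on a subset of the vertices of an edge-weighted planar graph has a polynomial-time approximation scheme~\cite{Kle06}. \algS{} only solves instances on the given graph, so it attains ratio $2+\varepsilon$. A flower of a planar graph is planar. By Theorem~\ref{thm:main}, ratio 2 would thus give a fully polynomial-time approximation scheme on planar graphs. With unit lengths and all vertices requested, such a scheme decides whether a planar graph is Hamiltonian, which is NP-complete~\cite{GJT76}.
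\end{proof}

\section{Missing Proofs in Section~\ref{sec:darp}}

We use Hoeffding's bounds~\cite{Hoe63}. If $X$ is a sum of $N$ independent random variables, each confined to an interval of length $b$, then for all $x>0$,
\[
\E\bigl[e^{x(X-\E X)}\bigr]\le e^{x^2Nb^2/8}\qquad\text{and}\qquad \Pr[X-\E X\ge x]\le e^{-2x^2/(Nb^2)} .
\]

\lemfvs*
\begin{proof}
We may assume that the digraph $Q$ of Theorem~\ref{thm:sve} has no loops. Indeed, if more than $\varepsilon m$ vertices have loops, then $\alpha(Q)<(1-\varepsilon)m$ and the answer is known. Otherwise, deleting these vertices preserves $\alpha(Q)$ and at most doubles $\varepsilon$.

Take one leaf for each vertex of $Q$, one request at each leaf, and one request from $u$ to $v$ for each arc $(u,v)$. The length of a tour is its number of leaf visits, and every leaf is visited. An arc between two leaves that are visited only once must point from the earlier visit to the later one. So these leaves induce an acyclic subgraph, and $Z(I)\ge2m-\alpha(Q)$.

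Conversely, let $A$ be a largest acyclic set. Visit all leaves outside $A$, then $A$ in topological order, and then all leaves outside $A$ again. This serves every request. Hence $Z(I)=2m-\alpha(Q)$.
\end{proof}

\thmrandom*
\begin{proof}
Let $a$ be the additive constant. Choose rationals $\rho'>1$ and $\varepsilon>0$ and an integer $k\ge2$ such that $(1+\varepsilon)\rho'\le\rho$ and
\[
\rho'+\frac12-\frac3{2k}>c\Bigl(1+\frac1k\Bigr).
\]
Let $N$ be a multiple of $k$, let $L=N/k$, and put
\[
\Lambda=\Bigl(\rho'+\frac12-\frac3{2k}\Bigr)N-\rho'k .
\]
There is a constant $\delta>0$ such that $c(N+L)+a\le(1-\delta)\Lambda$ for all large $N$. We take $N$ to be a sufficiently large constant multiple of the encoding length of $I$.

For each guess $B$, divide all lengths by $B$ to obtain $I_B$, and sample an input from \advR{} on $F(I_B,N,0)$. Its arrival times and its set of positions do not depend on the random choices. Supply them, with the optimal cost $N+L$, as the profile prediction. Run the online algorithm once for every possible short prediction; there are $N^{O(1)}$ of them. Output the shortest tour that Lemma~\ref{lem:extract} extracts from any complete run.

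For the analysis, fix a guess that satisfies~\eqref{eq:guess}. The times $\ell_j$ are independent multiples of $L$. For $1\le i\le k$, the event $\ell_j<iL$ depends only on the choices for copy $j$ at time $iL$ and later, and
\begin{equation}\label{eq:survive}
\Pr[\ell_j<iL]=\prod_{h=i}^{k-1}\frac h{h+1}=\frac ik .
\end{equation}

\smallskip
\noindent\emph{The optimal server.}
Let $\mathcal E$ be the event that, for every $i\in\{1,\dots,k\}$, at least $(i-1)L$ copies have $\ell_j<iL$. The expected number of such copies is $iL$. By Hoeffding's inequality, $\mathcal E$ fails with probability at most $ke^{-2N/k^2}$. Under $\mathcal E$, the $h$-th smallest $\ell_j$ is at most $\lceil h/L\rceil L\le h-1+L$. By Lemma~\ref{lem:opt}, the profile is then correct.

\smallskip
\noindent\emph{The online server.}
Fix a short prediction and the random choices of the algorithm. For $1\le i\le k$, let $w_{ij}$ be the minimum of $\rho'$ and the time spent in $G_j\setminus\{o\}$ during $[(i-1)L,iL]$. (If the run is aborted, we let the server stay in place from then on.) Then $\sum_jw_{ij}\le L$, and the numbers $w_{ij}$ are determined by the requests that arrive before time $iL$. Let
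\[
X_i=\sum_{j:\ \ell_j<iL}w_{ij} .
\]
Conditioned on those requests, $X_i$ is a sum of $N$ independent variables in $[0,\rho']$. By~\eqref{eq:survive}, its mean is at most $iL/k$. Hence
\[
\Pr\bigl[X_i>(i+1)L/k\bigr]\le \exp\bigl(-2N/(k^4\rho'^2)\bigr).
\]
Let $\mathcal F$ be the event that $X_i\le(i+1)L/k$ for all $i$ and all short predictions. By a union bound, $\mathcal F$ fails with probability $N^{O(1)}e^{-\Omega(N)}$. Under $\mathcal F$, every run has $\sum_iX_i\le N/2+3L/2$.

Suppose that $\mathcal F$ holds and that a complete run has $W_j\ge\rho'$ for every $j$. Ignore the at most $k$ copies $j$ for which the server is in $G_j\setminus\{o\}$ at one of the times $0,L,\dots,(k-1)L$. For every other copy, all the time counted by $W_j$ is spent after $\ell_j$. The time spent in that copy after time $N$ is therefore at least
\[
\rho'-\sum_{i:\ \ell_j<iL}w_{ij}.
\]
This also holds if one of the terms $w_{ij}$ was truncated, since the expression is then at most 0. Summing over the copies gives
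\[
\costalg\ge N+\rho'(N-k)-\sum_{i=1}^kX_i\ge\Lambda .
\]

\smallskip
\noindent\emph{The success probability.}
For each input in $\mathcal E$, the run with the correct short prediction has $\E[\costalg]\le(1-\delta)\Lambda$. By Markov's inequality, it has $\costalg<\Lambda$ with probability at least $\delta$. So this event and $\mathcal F$ occur together with probability at least $\delta\Pr[\mathcal E]-\Pr[\mathcal F\text{ fails}]\ge\delta/2$. In that case some $W_j$ is below $\rho'$, and we find a tour shorter than $\rho'B\le\rho Z(I)$. A constant number of repetitions raises the success probability to $2/3$.
\end{proof}

\lemsweep*
\begin{proof}
The server moves in at most $2n$ rounds. Idle rounds can be skipped, since $m_i$ changes only after an arrival. The number $q!$ has polynomially many bits. So the running time is polynomial.

Let $m$ be the number of leaves that occur in the input, so $m\le\costopt$. If $m=0$, the server stays at $o$ and is optimal. Let $m\ge1$ and $T=\lceil\costopt\rceil$. By the keys \emph{at time $i$} we mean those present after line 6 of round $i$.

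All requests are registered by time $T$. Let $P_1$ and $P_2$ be the numbers of keys at time $T$ that are at least $\theta_T$ and below $\theta_T$, respectively. The server needs $P_1+P_2$ more rounds for pickups and at most $m$ for deliveries. Hence
\begin{equation}\label{eq:sweep}
\costalg\le T+m+P_1+P_2 .
\end{equation}

The numbers $\theta_i$ depend only on the input and are multiples of $1/q!$. For $i\le i'$, the number of points of $\varphi_v+\mathbb Z$ in $[\theta_i,\theta_{i'})$ therefore has mean $\theta_{i'}-\theta_i$. It is always the floor or the ceiling of this mean.

\smallskip
\noindent\emph{Bounding $P_1$.}
For a leaf $v$ that is a pickup position, let $e_v$ be the last arrival time of a pickup at $v$. Order these leaves by decreasing $e_v$, and let $v$ be the $h$-th one. The optimal server visits $h$ distinct leaves at or after time $e_v$ and then returns to $o$. Thus
\begin{equation}\label{eq:late}
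e_v\le\costopt-h+\tfrac12,
\end{equation}
and $\lceil e_v\rceil\le T-h+1$.

Any key of $v$ at time $T$ was assigned at time $\lceil e_v\rceil$ or earlier. If it is at least $\theta_T$, then $[\theta_{\lceil e_v\rceil},\theta_T)$ contains no point of $\varphi_v+\mathbb Z$. This interval has length at least $(h-1)/m$, so the event has probability at most $1-(h-1)/m$. Summing over $h\le m$ gives $\E[P_1]\le(m+1)/2$.

\smallskip
\noindent\emph{Bounding $P_2$.}
For each of the $m$ leaves, let $f_v$ be the first round in which $v$ occurs in a registered request. For $0\le u\le T$, let $C_u$ be the number of pairs $(v,z)$ with $z\in\varphi_v+\mathbb Z$ and $\theta_{\max\{u,f_v\}}\le z<\theta_T$. Then
\[
\E[C_u]=\sum_{i=u}^{T-1}\frac{m_i}{\max\{1,m_i\}}\le T-u .
\]
Put $Y=\max_{0\le u\le T}(C_u-\E[C_u])$. We have $Y\ge0$, since $C_T=0$.

We claim that $P_2\le1+Y$. Call a key \emph{overdue} at time $i$ if it is below $\theta_i$. Suppose that $P_2>0$, and let $u<T$ be the last time before $T$ without an overdue key. It exists because time 0 has none. In each of the rounds $u+1,\dots,T-1$, the server deletes an overdue key. With the overdue keys at time $T$, this gives $T-u-1+P_2$ pairs $(v,z)$ of a leaf and a key.

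These pairs are distinct: once an overdue key of $v$ is deleted, all later keys of $v$ are larger. Each pair has $\theta_{f_v}\le z<\theta_T$. It also has $z\ge\theta_u$, because the key either was present and not overdue at time $u$, or was assigned later. Hence $T-u-1+P_2\le C_u\le T-u+Y$, which proves the claim.

Each $C_u$ is a sum of $m$ independent variables, each confined to an interval of length 1. By Jensen's inequality and Hoeffding's bound, $e^{x\E[Y]}\le(T+1)e^{x^2m/8}$ for all $x>0$. Optimizing over $x$ gives $\E[Y]\le\sqrt{m\ln(T+1)/2}$.

The lemma follows by inserting both bounds into~\eqref{eq:sweep} and using $m\le\costopt$ and $T\le\costopt+1$.
\end{proof}

\thmdarp*
\begin{proof}
1. If any leaf is requested, then $D=1/2$ in the scaling of Lemma~\ref{lem:sweep}; otherwise \algR{} is optimal. So the lemma shows that \algR{} is asymptotically $(5/2+\varepsilon)$-competitive for every $\varepsilon>0$.

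Suppose that an algorithm with a profile prediction and a short prediction is asymptotically $c$-consistent on uniform stars, with $c<5/2$. Choose $\rho\in(1,2)$ with $\rho+1/2>c$. A flower with $s=0$ of a uniform star is again a uniform star. Theorem~\ref{thm:random} thus gives a randomized $\rho$-approximation on uniform stars. By Lemma~\ref{lem:fvs}, this implies $\mathrm{NP}\subseteq\mathrm{BPP}$.

2. For the upper bound, scale the edges to length $1/2$ and compute the times $e_v$ from the prediction. Visit the pickup leaves in increasing order of $e_v$, each as early as possible but not before $e_v$. By~\eqref{eq:late} and $m\le\costopt$, it is feasible to visit the $h$-th last of them at time $\costopt-h+1/2$, for every $h$. So the server is back at $o$ by time $\costopt$. It waits there until time $t_n\le\costopt$ if necessary, and then visits every delivery leaf once. It finishes by time $\costopt+m\le2\costopt$. If the prediction turns out to be wrong, the server can return to $o$ and serve the remaining requests one by one.

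For the lower bound, release an instance $I$ of Lemma~\ref{lem:fvs} at time 0 and supply the correct sequence prediction. An asymptotically $c$-consistent algorithm with $c<2$ produces a tour of expected length at most $cZ(I)+a/2$. Choose $\varepsilon$ with $c(1+\varepsilon)<2-2\varepsilon$. If $Z(I)\le(1+\varepsilon)m$ and $m$ exceeds a suitable constant, then the expected length is at most $(2-2\varepsilon)m$. By Markov's inequality, the tour is shorter than $(2-\varepsilon)m$ with probability at least $\varepsilon/2$. If $Z(I)\ge(2-\varepsilon)m$, this never happens. Instances with constant $m$ can be solved directly. Repetition therefore distinguishes the two cases, which again implies $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{proof}

\end{document}
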